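# Online Nonnegative Matrix Factorization of Fixed Rank With a Global Guarantee and a Nearly Optimal Buffer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online nonnegative matrix factorization (NMF) replaces the dataset by a small buffer. Its known guarantees are local, and they do not say how much memory is needed to approach the global optimum of the expected cost. We study this question for one pass over independent, identically distributed samples from the unit ball of $\mathbb R^m_+$. We propose residual-buffer NMF (RB-NMF), which reaches $1+\gamma$ times the optimal rank-$r$ cost, plus $\varepsilon$, with a buffer of $O(r^2/\gamma^2)$ samples. This length is independent of $m$, $\varepsilon$ and the distribution. For fixed $r$, the number of samples is polynomial in $1/\gamma$ and $1/\varepsilon$, although the running time is exponential in $1/\gamma^2$. Conversely, for every fixed $r\ge2$, we prove that excess cost $\varepsilon$ from $T$ samples requires $\varepsilon^{-2}/\mathrm{polylog}\,T$ bits once $m-r$ exceeds a constant multiple of $\log T$. The proof uses a recent memory lower bound for noisy parity. With polynomially many samples and polylogarithmic dimension, the two bounds match up to logarithmic factors, and online NMF then needs essentially as much memory as the whole batch dataset. In the same regime, one additional basis vector lowers the memory needed to match the rank-$r$ optimum to $\mathrm{polylog}(1/\varepsilon)$ bits.**

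***Index Terms*— Buffering, global optimality, memory–sample tradeoff, nonnegative matrix factorization (NMF), online NMF.**

## I. Introduction

Nonnegative matrix factorization (NMF) [1] represents each sample as an additive combination of a few nonnegative basis vectors. When samples come from a distribution, the bases are judged by their expected reconstruction cost. Batch NMF of fixed rank, solved exactly, brings this cost within $\varepsilon$ of its global minimum from about $\varepsilon^{-2}$ samples [2], but it has to store them.

Online algorithms [3]–[6] were developed to avoid this storage. In particular, Guan *et al.* [3] proposed OR-NMF and kept its memory constant with a buffer of recent samples. They identified the buffer length as critical and set it empirically. The analyses in [3]–[6] concern convergence of the cost or stationarity. They leave two questions open: 1) whether a buffer of constant length can bring the bases close to the *global* optimum within polynomially many samples and 2) how long such a buffer must be, however cleverly it is used.

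In this paper, we address both questions for bounded i.i.d. samples and fixed rank. We propose residual-buffer NMF (RB-NMF), which stores a sample with probability given by its squared residual. A buffer of $O(r^2/\gamma^2)$ samples then suffices for relative error $\gamma$, up to an additive term that decays polynomially with the stream length. We also prove that, from rank two on, no one-pass algorithm with polynomially many samples can improve the exponent $2$ in all dimensions. This holds even with unlimited computation and arbitrary encodings of the past. Two extensions show what avoids the lower bound: one additional basis vector, or a number of samples exponential in a power of $1/\gamma$.

## II. Residual-Buffer NMF

Let $\mathrm P$ be a distribution on $\{v\in\mathbb R_+^m:\|v\|\le1\}$, and let $1\le r\le m$. Omitting the factor $1/2$ used in [3], define

$$\ell(v,W)=\min_{h\ge0}\|v-Wh\|^2,\qquad f(W)=E_{v\sim \mathrm P}\,\ell(v,W),\qquad f_r^*=\min_{W\in\mathbb R_+^{m\times r}}f(W).\tag{1}$$

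Thus $\ell(v,W)\le\|v\|^2$ is the squared distance from $v$ to the cone generated by $W$. If $W\ge0$ has unit columns, then $\|h\|\le\|Wh\|$ for $h\ge0$, so optimal coefficients satisfy $\|h\|\le\|v\|$. We often use

$$\min\{1,(x+y)^2\}\le x^2+2y\qquad(x,y\ge0).\tag{2}$$

For $\|v\|\le1$, any real matrix $X$, and $h\ge0$ with $\|h\|\le1$, it gives

$$\ell(v,W)\le\|v-Xh\|^2+2\|W-X\|_F.\tag{3}$$

In particular, $f$ is continuous on the nonnegative matrices with unit columns, and the minimum in (1) is attained there.

An *online algorithm with $S\ge1$ bits and $T$ samples* reads $T$ independent samples from $\mathrm P$ once and carries at most $S$ bits from each sample to the next. It may use the sample index, fresh random coins and unlimited computation. Its output is computed from its final state. We write $\log$ for the binary logarithm, and $X=X_+-X_-$ for the entrywise positive and negative parts.

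### A. Algorithm

When $f_r^*$ is small, the cost can be decided by rare samples, which a buffer of recent samples misses. RB-NMF therefore splits the bases into two parts. One part has only $O(r^2)$ parameters. It is guessed and later tested on fresh samples, which needs no buffer. The other part is high-dimensional, but it affects the cost only through the residuals from a low-dimensional subspace. It is learned from a buffer selected by those residuals.

The subspace comes from the following sketch.

*Fact 1 ([7, Sec. 4]):* There is an absolute integer $c_0\ge1$ with the following property. Let $V\in\mathbb R^{m\times n}$, and let $R$ be an $n\times c_0r$ matrix of independent uniform signs. With probability at least $0.95$, the orthogonal projector $\Pi$ onto the column space of $VR$ satisfies $\|V-\Pi V\|_F^2\le2\min_{\operatorname{rank}V'\le r}\|V-V'\|_F^2$.

Fix $0<\gamma\le1$ and $0<\varepsilon\le1/4$, and set

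$$k=c_0r,\quad n_0=\lceil1600k/\varepsilon^2\rceil,\quad L_0=\lceil(460r/\gamma)^2\rceil,\quad L=80L_0,\quad \delta=\frac{\varepsilon}{k+r},$$

$$p=\frac{(\delta/3)^{(k+r)r}}{2(2+\log(1/\varepsilon))},\qquad N=\lceil p^{-1}\ln(2/\varepsilon)\rceil,\qquad n_1=\lceil\varepsilon^{-2}\ln(4N/\varepsilon)\rceil.$$

Given a matrix $U$ with $k'\le k$ orthonormal columns, write

$$y=U^\top v,\qquad v^\perp=v-Uy,\qquad \pi(v)=\max\{\|v^\perp\|^2,\varepsilon\}.$$

A *shape* is a matrix $C=\binom{C_1}{C_2}$ with $C_1\in\mathbb R^{k'\times r}$ and $C_2\in\mathbb R^{r\times r}$, whose entries lie in $\delta\mathbb Z$ and whose columns have norm at most one. Let $\mathcal H$ be the set of nonnegative vectors in $(\delta\mathbb Z)^r$ of norm at most one. Let $\mathcal Q$ be the set of $m\times r$ matrices of spectral norm at most one. For a given shape and $Q\in\mathcal Q$, define

$$X(Q)=UC_1+(I-UU^\top)QC_2,$$

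$$G(v,Q,h)=\|v^\perp\|^2-\|Q^\top v^\perp\|^2+\left\|\binom{y}{Q^\top v^\perp}-Ch\right\|^2,\tag{4}$$

and $G(v,Q)=\min_{h\in\mathcal H}G(v,Q,h)$. Expanding the squares gives two further forms:

$$G(v,Q,h)=\|y-C_1h\|^2+\|v^\perp\|^2-2\langle v^\perp,QC_2h\rangle+\|C_2h\|^2,\tag{5}$$

$$G(v,Q,h)=\|v-X(Q)h\|^2+\|C_2h\|^2-\|(I-UU^\top)QC_2h\|^2.\tag{6}$$

For a buffer $\mathbf B$ selected from a block of $n$ samples, the bases are updated by minimizing

$$\widehat J(Q)=\frac1n\sum_{v\in\mathbf B}\frac{G(v,Q)}{\pi(v)}+2\|X(Q)_-\|_F.\tag{7}$$

Table I summarizes the procedure. On arrival, each sample has its entries rounded down to multiples of $\varepsilon/m$.

**TABLE I. Algorithm RB-NMF**

| | Repeat Statements 1–6 for $N$ rounds, then output the retained candidate |
|---|---|
| 1 | Read $n_0$ samples and accumulate $Y=\sum_jv_j\sigma_j^\top$, with independent uniform $\sigma_j\in\{\pm1\}^k$. Let $U$ be an orthonormal basis of the column space of $Y$, chosen by a fixed rule. |
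| 2 | Draw a shape $C$ and an integer $i\in\{0,\ldots,\lceil\log(1/\varepsilon)\rceil\}$ uniformly. Set $n=2^iL_0$ and empty $\mathbf B$. |
| 3 | Read $n$ samples. Select each $v$ with probability $\pi(v)$, and add it to $\mathbf B$ unless $\mathbf B$ already holds $L$ samples. |
| 4 | Find $\widehat Q\in\mathcal Q$ minimizing (7) to within $\varepsilon$. |
| 5 | Form the candidate $W$ by rounding $X(\widehat Q)_+$ down to multiples of $\varepsilon/m$. |
| 6 | Average $\ell(v,W)$, rounded to a multiple of $\varepsilon$, over $n_1$ new samples. Retain $W$ if its average is the smallest so far. |

### B. Convergence Analysis

The analysis uses the following contraction inequality, in which all $\sigma$'s are independent uniform signs.

*Fact 2 ([8]):* Let $\psi_j:\mathcal Q\to\mathbb R$ and $\phi_j:\mathcal Q\to\mathbb R^r$ be continuous, with $|\psi_j(Q)-\psi_j(Q')|\le\|\phi_j(Q)-\phi_j(Q')\|$ for all $Q,Q'$. Then

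$$E\sup_Q\sum_j\sigma_j\psi_j(Q)\le\sqrt2\,E\sup_Q\sum_{j,i}\sigma_{ji}\phi_j(Q)_i.$$

*Theorem 1:* Let $0<\gamma\le1$ and $0<\varepsilon\le1/4$. For every $\mathrm P$, RB-NMF run with $\varepsilon/21$ in place of $\varepsilon$ returns, with probability at least $1-\varepsilon$, a matrix $W\in\mathbb R_+^{m\times r}$ such that

$$f(W)\le(1+\gamma)f_r^*+\varepsilon.\tag{8}$$

It uses a buffer of $O(r^2/\gamma^2)$ samples, $O(mr^2\gamma^{-2}\log(m/\varepsilon))$ bits in total, and $\gamma^{-2}(r/\varepsilon)^{O(r^2)}$ samples. Counting the singular value decomposition of an $m\times O(r)$ matrix as $O(mr^2)$ operations, it takes $m(r/\varepsilon)^{O(r^3/\gamma^2)}$ arithmetic operations and a workspace of $O(mr^2/\gamma^2)$ numbers.

*Proof:* We analyze Table I with parameter $\varepsilon$ and prove (8) with additive term $21\varepsilon$. There are four steps: 1) the residuals are small; 2) some shape gives an accurate surrogate cost; 3) the buffer suffices to minimize that surrogate; and 4) a good candidate is retained within the stated resources.

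Rounding moves a sample by at most $\varepsilon$, so it changes $f$ by at most $2\varepsilon$, uniformly in $W$. Until Step 4, $\mathrm P$ and $f$ refer to the rounded samples. Let $W^*$ be optimal with unit columns, and put $\Lambda=f_r^*+\varepsilon$.

*Step 1.* Let $\Delta$ be the difference between the empirical second-moment matrix of the samples in Statement 1 and $Evv^\top$. Every orthogonal projector $\Pi$ of rank at most $k$ satisfies

$$|\operatorname{tr}((I-\Pi)\Delta)|\le|\operatorname{tr}\Delta|+\sqrt k\,\|\Delta\|_F.$$

The right side has expectation at most $2\sqrt{k/n_0}\le\varepsilon/20$, so it is at most $\varepsilon$ with probability at least $0.95$. On this event, the empirical mean squared distance to the span of $W^*$ is at most $\Lambda$. By Fact 1 and the same bound for $\Pi=UU^\top$, with probability at least $0.9$ we have

$$E_v\|v^\perp\|^2\le2\Lambda+\varepsilon\le3\Lambda.\tag{9}$$

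Fix a matrix $U$ satisfying (9).

*Step 2.* Define

$$J(Q)=E_vG(v,Q)+2\|X(Q)_-\|_F.$$

By (6), $G(v,Q,h)\ge\|v-X(Q)h\|^2$. The candidate in Statement 5 satisfies $\|W-X(\widehat Q)\|_F\le\|X(\widehat Q)_-\|_F+\varepsilon$. Hence (3) gives, for every shape,

$$f(W)\le J(\widehat Q)+2\varepsilon.\tag{10}$$

We next find a shape for which

$$\min_{Q\in\mathcal Q}J(Q)\le f_r^*+7\varepsilon\le7\Lambda.\tag{11}$$

Put $C_1^*=U^\top W^*$, and take a polar decomposition $(I-UU^\top)W^*=Q_0C_2^*$. Then $Q_0\in\mathcal Q$ and $\|C_2^*h\|=\|(I-UU^\top)W^*h\|$ for all $h$. In particular, $C^*=\binom{C_1^*}{C_2^*}$ has unit columns.

Let $h$ be an optimal coefficient of $v$ under $W^*$. By (6), expression (4) evaluated with $C^*$, $Q_0$ and $h$ equals $\ell(v,W^*)\le1$. The last norm in (4) is therefore at most one.

Round $C^*$ and $h$ toward zero to obtain a shape $C$ and a vector $h'\in\mathcal H$. Then

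$$\|C-C^*\|_F\le\varepsilon,\qquad \|Ch'-C^*h\|\le\varepsilon+r\delta\le2\varepsilon.$$

With this shape, $G(v,Q_0)\le\ell(v,W^*)+4\varepsilon+4\varepsilon^2\le\ell(v,W^*)+5\varepsilon$. Moreover, $\|X(Q_0)_-\|_F\le\|X(Q_0)-W^*\|_F\le\varepsilon$. This proves (11).

*Step 3.* Suppose that Statement 2 draws this shape and the smallest $i\ge0$ with $2^i\Lambda\ge1$. Then $L_0\le n\Lambda\le2L_0$. By (9), the expected number of selected samples is at most $4n\Lambda\le8L_0$. The buffer thus overflows with probability at most $0.1$. We analyze (7) with all selected samples included and discard the overflow event afterward.

Let $Q^*$ minimize $J$. By (4), $G(v,Q)$ depends on $Q$ only through $z=Q^\top v^\perp$, and

$$G(v,Q)=\|v^\perp\|^2-\|z\|^2+\rho(z)^2,$$

where $\rho(z)$ is the distance from $\binom yz$ to $C\mathcal H$. The function $\rho$ is $1$-Lipschitz. On the ball $\|z\|\le\|v^\perp\|$, it is therefore at most $\sqrt{G(v,Q^*)}+2\|v^\perp\|$. Consequently,

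$$|G(v,Q)-G(v,Q')|\le M(v)\,\|(Q-Q')^\top v^\perp\|,\qquad M(v)=2\sqrt{G(v,Q^*)}+6\|v^\perp\|.$$

By (9) and (11), $(EM^2)^{1/2}\le(2\sqrt7+6\sqrt3)\sqrt\Lambda\le16\sqrt\Lambda$.

Let $\xi_j$ indicate that $v_j$ is selected, and define

$$Z=\sup_{Q\in\mathcal Q}\big[J(Q)-\widehat J(Q)\big]-\big[J(Q^*)-\widehat J(Q^*)\big]\ge0.$$

The second bracket has mean zero. We apply symmetrization and then Fact 2 with $\phi_j(Q)=\xi_jM(v_j)Q^\top v_j^\perp/\pi(v_j)$. Since the columns of $Q$ have norm at most one,

$$\begin{aligned}EZ&\le\frac2nE\sup_Q\sum_{j=1}^n\sigma_j\frac{\xi_jG(v_j,Q)}{\pi(v_j)}\le\frac{2\sqrt2}{n}\sum_{i=1}^rE\left\|\sum_{j=1}^n\sigma_{ji}\frac{\xi_jM(v_j)v_j^\perp}{\pi(v_j)}\right\|\\&\le\frac{2\sqrt2\,r}{\sqrt n}\left(E\frac{M(v)^2\|v^\perp\|^2}{\pi(v)}\right)^{1/2}\le46r\sqrt{\frac\Lambda n}\le\frac{\gamma\Lambda}{10}.\end{aligned}$$

Here we used $\pi(v)\ge\|v^\perp\|^2$ and $n\ge L_0/\Lambda$. With probability at least $0.8$, there is no overflow and $Z\le\gamma\Lambda$. Then $J(\widehat Q)\le J(Q^*)+\gamma\Lambda+\varepsilon$, and (10) and (11) give

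$$f(W)\le(1+\gamma)f_r^*+11\varepsilon.\tag{12}$$

*Step 4.* There are at most $(3/\delta)^{(k+r)r}$ shapes. Each round therefore satisfies (12) with probability at least $p$, independently of the others. Some round does so with probability at least $1-\varepsilon/2$.

By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, all $N$ averages in Statement 6 are within $2\varepsilon$ of the corresponding costs. The output then has cost at most $(1+\gamma)f_r^*+15\varepsilon$. Returning to the unrounded samples adds at most $6\varepsilon$.

The stream length is $O(N(n_0+L_0/\varepsilon+n_1))$. Between samples, the algorithm stores $Y$, $C$, $\mathbf B$, two candidates, two sums and its counters. All lie on the stated grids, and $U$ is recomputed from $Y$. This gives the bit bound.

For Statement 4, enumerate the at most $|\mathcal H|^L$ assignments of coefficients to the buffer. By (5), each assignment turns (7) into an affine function of $Q$ plus a convex penalty. This function is $4\sqrt{r/\varepsilon}$-Lipschitz in Frobenius norm, because $\|v^\perp\|/\pi(v)\le\varepsilon^{-1/2}$. The set $\mathcal Q$ has diameter $2\sqrt r$, and projection onto it clips singular values. The averaged subgradient method [9] thus solves each problem to accuracy $\varepsilon$ in $O(r^2/\varepsilon^3)$ iterations. Keeping the best solution gives the time and workspace bounds. ■

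### C. Necessity of the Buffer

We now show that the factor $\gamma^{-2}$ is unavoidable. In the *noisy parity* problem, a secret $x\in\{0,1\}^d$ is uniform. Each sample $(g,b)$ has $g$ uniform in $\{0,1\}^d$, and $b=\langle g,x\rangle\bmod2$ with probability $(1+\beta)/2$.

*Fact 3 ([10, Th. 3.1]; see also [11]):* There are constants $c_1,c_2>0$ such that, for all sufficiently large $d$ and all $0<\beta\le1$, a one-pass learner with at most $2^{d/4}$ samples and at most $c_1d^2/\beta^2$ bits outputs $x$ with probability at most $2^{-c_2d}$.

*Theorem 2:* There are absolute constants $c,K>0$ with the following property. Let $T\ge2$, $m\ge2+K\log T$ and $\varepsilon>0$. Suppose that an online algorithm with $S$ bits and $T$ samples returns, for every $\mathrm P$ and with probability at least $2/3$, a matrix $W\in\mathbb R_+^{m\times2}$ with $f(W)\le f_2^*+\varepsilon$. Then

$$S\ge\frac{c}{\varepsilon^2\log^KT}.$$

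*Proof:* There are four steps: 1) constructing a distribution with $2^d$ stable optimal cones; 2) constructing test samples whose cost correlates with a parity; 3) showing that an arbitrarily small bias favors the corresponding cone; and 4) recovering the secret.

Let $d\ge6$ satisfy $d\equiv2\pmod4$, and put $D=d+1$. We write $A\lesssim B$ when $A\le D^{K'}B$ for an absolute constant $K'$. Samples are scaled into the unit ball only in Step 4.

*Step 1.* Index the coordinates of $\mathbb R^{2D+1}$ by a symbol $*$ and by pairs $(j,\sigma)$ with $0\le j\le d$ and $\sigma=\pm1$. Writing $e$ for the unit vectors, define, for $s\in\mathbb R^D$,

$$a_{j,\sigma}=e_*+e_{j,\sigma},\qquad a=e_*+\frac1{2D}\sum_{j,\sigma}e_{j,\sigma},\qquad u_s=\frac1{2D}\sum_js_j(e_{j,+}-e_{j,-}).$$

Let $P_s$ be the orthogonal projector onto the span of the orthogonal vectors $a$ and $u_s$. We have $\|a\|^2=1+1/(2D)$. If $\|s\|^2=D$, then $\|u_s\|^2=1/(2D)$ and

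$$P_sa_{j,\sigma}=a+\sigma s_ju_s,\qquad (P_sa_{j,\sigma})_{j,-\sigma}=\frac{1-s_j^2}{2D}.\tag{13}$$

For a sign vector $s$, the matrix $W_s=[a+u_s,\ a-u_s]$ is nonnegative.

Let $\mathrm F$ be the equal mixture of a uniformly chosen $a_{j,\sigma}$ and of $a+u_{s'}$ with $s'$ uniform in $\{\pm1\}^D$. Its second-moment matrix is

$$\Sigma=aa^\top+\frac1{4D}\Pi_0+\frac1{4D^2}\Pi_-.$$

Here $\Pi_0$ projects onto the vectors with zero $*$-coordinate and zero sum, and $\Pi_-$ projects onto their subspace $\{u_s:s\in\mathbb R^D\}$. The eigenvalues are $\lambda_1=\|a\|^2$ along $a$, $\lambda_2=1/(4D)+1/(4D^2)$ on the range of $\Pi_-$, and at most $1/(4D)$ on the remaining directions. Let $\Pi_3$ project onto those remaining directions.

Take any nonnegative $W$ with two columns. Let $\mathcal K$ be its cone, and let $P$ project onto a plane containing $\mathcal K$. Then

$$f_{\mathrm F}(W)=\operatorname{tr}\Sigma-\operatorname{tr}(P\Sigma)+E_{\mathrm F}\operatorname{dist}(Pv,\mathcal K)^2.\tag{14}$$

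With $\hat a=a/\|a\|$, the identity $\operatorname{tr}P=2$ gives

$$\operatorname{tr}(P\Sigma)\le\lambda_1+\lambda_2-(\lambda_1-\lambda_2)(1-\|P\hat a\|^2)-\frac{\operatorname{tr}(P\Pi_3)}{4D^2}.\tag{15}$$

For a sign vector $s$, every sample of $\mathrm F$ projects under $P_s$ to $a+\tau u_s$ with $|\tau|\le1$, which lies in the cone of $W_s$. Thus every $W_s$ attains the minimum $f_{\mathrm F}^*=\operatorname{tr}\Sigma-\lambda_1-\lambda_2$.

We claim that if $f_{\mathrm F}(W)\le f_{\mathrm F}^*+\zeta^2$, then some sign vector $s$ with $s_0=1$ satisfies

$$|\ell(v,W)-\ell(v,W_s)|\lesssim\zeta\|v\|^2\quad\text{for all }v.\tag{16}$$

We may assume that $\zeta$ is below any fixed negative power of $D$, since (16) is trivial otherwise. By (14) and (15),

$$1-\|P\hat a\|^2\lesssim\zeta^2,\qquad \operatorname{tr}(P\Pi_3)\lesssim\zeta^2,\qquad \operatorname{dist}(Pa_{j,\sigma},\mathcal K)\lesssim\zeta.\tag{17}$$

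Complete $q_1=P\hat a/\|P\hat a\|$ to an orthonormal basis $q_1,q_2$ of the plane. Then $\|q_1-\hat a\|\lesssim\zeta$, $q_2\perp\hat a$ and $\|\Pi_3q_2\|\lesssim\zeta$. Normalizing $\Pi_-q_2$ yields a real vector $s$ with $\|s\|^2=D$ and $\|P-P_s\|\lesssim\zeta$.

Since $\mathcal K$ lies in the nonnegative orthant, (13) and (17) imply $s_j^2-1\lesssim\zeta$ for every $j$. These numbers sum to zero, so $|s_j^2-1|\lesssim\zeta$. We may therefore replace $s$ by its sign vector while keeping $\|P-P_s\|\lesssim\zeta$. As $P_{-s}=P_s$, we may also take $s_0=1$.

The columns of $W_s$ are $P_sa_{0,\pm}$, so they are at distance $\lesssim\zeta$ from $\mathcal K$. The same holds for every point of norm at most one in their cone, because its two coefficients are at most one.

Conversely, let $w\in\mathcal K$ with $\|w\|\le1$, and write $P_sw=W_sh$ with $h\in\mathbb R^2$. Then $\|w-P_sw\|\lesssim\zeta$. The $(0,\pm)$ entries of $P_sw$ are $h_1/D$ and $h_2/D$, and $w\ge0$. Hence $\|h_-\|\lesssim\zeta$, so $w$ is at distance $\lesssim\zeta$ from the cone of $W_s$. Since the projection of $v$ onto either cone has norm at most $\|v\|$, (16) follows.

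*Step 2.* From now on, $s$ ranges over the $2^d$ sign vectors with $s_0=1$. Let $z=(z_{j,\sigma})$, $1\le j\le d$, be a vector of $2d$ bits with $|z|$ ones. Define the test sample $t(z)\ge0$ by

$$t_*=0,\qquad t_{0,+}=d,\qquad t_{0,-}=2d-|z|,\qquad t_{j,\sigma}=z_{j,\sigma}\quad(j\ge1).$$

Its entries sum to $3d$, so $\|t(z)\|\le3d$. With $z$ uniform, put

$$\nu=\sum_{j=1}^dz_{j,s_j},\qquad \chi_s(z)=(-1)^\nu,\qquad \Gamma_s(W)=E_z[\chi_s(z)\,\ell(t(z),W)].$$

Taking inner products with $a$ and $u_s$ gives

$$P_st(z)=\alpha a+\tau u_s,\qquad \alpha=\frac{3d}{2d+3}\in[1,3/2],\qquad \tau=2\nu-d.$$

The squared distance from this point to the cone of $W_s$ is $\kappa(|\tau|-\alpha)_+^2$, where

$$\kappa=\frac{\|a\|^2\|u_s\|^2}{\|a\|^2+\|u_s\|^2}\ge\frac1{4D}.$$

Since $\tau$ is even and $0<\alpha<2$,

$$\ell(t(z),W_s)=\|t(z)-P_st(z)\|^2+\kappa\big(\tau^2+\alpha^2-2\alpha|\tau|-\alpha^2\mathbf 1_{\tau=0}\big).$$

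Apart from the last two terms, this is a polynomial of degree at most two in $z$, and such polynomials are orthogonal to $\chi_s$.

Let $p_d=2^{-d}\binom d{d/2}$. As $d/2$ is odd, $E[\chi_s\mathbf 1_{\tau=0}]=-p_d$. For the remaining term, average first over two of the bits in $\nu$ and use

$$\tfrac14\big(|\tau'-2|-2|\tau'|+|\tau'+2|\big)=\mathbf 1_{\tau'=0}\qquad(\tau'\text{ even}).$$

This gives $E[\chi_s|\tau|]=p_{d-2}$. Since $p_{d-2}\ge p_d\ge1/D$ and $\alpha(2-\alpha)\ge3/4$,

$$\Gamma_s(W_s)=-\kappa(2\alpha p_{d-2}-\alpha^2p_d)\le-\frac3{16D^2}.\tag{18}$$

*Step 3.* Let $\mathrm P^{(s)}$ draw from $\mathrm F$ with probability $1-\mu$. Otherwise, it draws $t(z)$, where $z$ has density $1+\beta\chi_s(z)$ with respect to the uniform distribution. Its cost is

$$f^{(s)}(W)=f^{(0)}(W)+\mu\beta\,\Gamma_s(W),\tag{19}$$

where $f^{(0)}$ is the cost at $\beta=0$ and does not depend on $s$.

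Let $W^0$ minimize $f^{(0)}$. Comparison with any $W_s$ gives $f_{\mathrm F}(W^0)-f_{\mathrm F}^*\le9d^2\mu/(1-\mu)$. Set $\mu=D^{-K_1}$ for a sufficiently large absolute constant $K_1$. Then (16) and (18) give $\Gamma_s(W^0)\le-1/(8D^2)$ for some $s$.

The cost $f^{(0)}$ is invariant under exchanging rows $(j,+)$ and $(j,-)$ for any $j\ge1$. Such an exchange turns $\Gamma_s$ into $\Gamma_{s'}$, where $s'$ has its $j$th sign reversed. Hence *every* $s$ has an exact minimizer of $f^{(0)}$ at which $\Gamma_s\le-1/(8D^2)$. These exact ties allow $\beta$ to be arbitrarily small.

We compare $W$ with that minimizer in (19) and use $f^{(0)}(W)\ge\min f^{(0)}$. This gives

$$f^{(s)}(W)\le\min f^{(s)}+\frac{\mu\beta}{16D^2}\quad\Longrightarrow\quad\Gamma_s(W)\le-\frac1{16D^2}.\tag{20}$$

The functions $\chi_s$ are orthonormal, so Bessel's inequality gives $\sum_s\Gamma_s(W)^2\le81d^4$. For any $W$, only $O(D^8)$ vectors $s$ satisfy the conclusion of (20).

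*Step 4.* Identify a secret $x$ with the signs $s_j=(-1)^{x_j}$. Given a noisy parity sample $(g,b)$, choose $(z_{j,+})_{j\ge1}$ uniformly among the strings of parity $b$, and put $z_{j,-}=z_{j,+}\oplus g_j$. Then $\chi_s(z)=(-1)^{b+\langle g,x\rangle}$, and $z$ has density $1+\beta\chi_s$. Each parity sample thus yields a sample of $\mathrm P^{(s)}$, without extra memory or knowledge of $x$.

Take $d=O(\log T)$ with $d\ge4\log T$ and $d$ above a sufficiently large constant. For large $K$ we have $m\ge2D+1$. Divide all samples by $3d$ and pad them with zeros to dimension $m$. Deleting the padded rows of the output does not increase its cost.

Set $\beta=144d^2D^2\varepsilon/\mu$, so that $\beta\lesssim\varepsilon$. If $\beta>1$, the theorem follows from $S\ge1$ for suitable $c$ and $K$. Otherwise, the output satisfies the hypothesis of (20) with probability at least $2/3$.

Guess uniformly among the vectors $s$ that satisfy the conclusion of (20). This recovers $x$ with probability $\Omega(D^{-8})>2^{-c_2d}$, and the random coins can be fixed by averaging. Fact 3 gives $S>c_1d^2/\beta^2$, which proves the theorem. ■

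## III. Extensions

This section extends the lower bound to all higher ranks and gives two ways of avoiding it.

### A. NMF of Higher Rank

*Theorem 3:* Let $r\ge2$, $T\ge2$, $m\ge r+K\log T$ and $\varepsilon>0$. Suppose that an online algorithm with $S$ bits and $T$ samples returns, for every $\mathrm P$ and with probability at least $2/3$, a matrix $W\in\mathbb R_+^{m\times r}$ with $f(W)\le f_r^*+\varepsilon$. Then, for an absolute constant $c'>0$,

$$S\ge\frac{c'}{r^6\varepsilon^2\log^KT}.$$

*Proof:* Let $r\ge3$, $\theta=1/(32r^3)$ and $\omega=(1-\theta)/(r-2)\ge1/(2r)$. We may assume $\varepsilon\le\theta$, since otherwise $S\ge1$ suffices.

Given a distribution $\bar{\mathrm P}$ in dimension $m-r+2$, with cost $\bar f$, add $r-2$ coordinates. Let $\mathrm P$ draw $(v,0)$, $v\sim\bar{\mathrm P}$, with probability $\theta$, and each new unit vector $e_i$ with probability $\omega$. Then $f_r^*\le\theta\bar f_2^*\le\theta$.

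Suppose that $f(W)\le f_r^*+\varepsilon\le2\theta$. Then $\ell(e_i,W)\le2\theta/\omega<1/(4r^2)$. In an optimal reconstruction of $e_i$, some column $k_i$ therefore contributes at least $1/(2r)$ to coordinate $i$. By nonnegativity, it contributes less than $1/(2r)$ to every other coordinate. Its unique largest entry is thus in position $i$, so the columns $k_i$ are distinct.

Rescale these columns to have largest entry one, and let $w_i$ be the restriction of column $k_i$ to the old coordinates. Its coefficient in the reconstruction of $e_i$ is at least $1/(2r)$, so $\|w_i\|^2\le4r^2\ell(e_i,W)$.

Let $\bar W$ consist of the other two columns, restricted to the old coordinates. Let $h$ be optimal for $(v,0)$, with error of norm $\rho$ on the old coordinates. Then $\ell((v,0),W)\ge\rho^2+\sum_ih_{k_i}^2$. By (2),

$$\ell(v,\bar W)\le\rho^2+2\sum_ih_{k_i}\|w_i\|\le\ell((v,0),W)+\sum_i\|w_i\|^2.$$

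Since $4r^2\theta\le\omega$, taking expectations gives $\theta\bar f(\bar W)\le f(W)$. Hence $\bar f(\bar W)\le\bar f_2^*+\varepsilon/\theta$. The matrix $\bar W$ is computed from $W$ alone, so Theorem 2 applies with accuracy $\varepsilon/\theta$. ■

For fixed $r\ge2$ and polynomially many samples, Theorem 3 has two consequences.

1) *The buffer length of RB-NMF is nearly optimal.* Guarantee (8) with $\varepsilon=\gamma$ implies excess cost at most $2\gamma$. Suppose that an algorithm achieves it in every dimension with $mL\,\mathrm{polylog}(m/\gamma)$ bits, where $L$ does not depend on $m$. Taking $m=\lceil\log^2(1/\gamma)\rceil$ gives $L\ge\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ as $\gamma\to0$.

2) *The batch dataset cannot be substantially compressed online.* Batch NMF reaches excess cost $\varepsilon$ from $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples [2]. For $m=\lceil\log^2(1/\varepsilon)\rceil$, an online algorithm with the same guarantee needs, up to logarithmic factors, as many bits as this entire rounded dataset.

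The restriction $r\ge2$ is necessary. For a single unit basis vector $w\ge0$, we have $f(w)=E\|v\|^2-w^\top(Evv^\top)w$. An empirical second-moment matrix, stored in $O(m^2\log(m/\varepsilon))$ bits, then suffices.

### B. NMF With One Additional Basis Vector

*Theorem 4:* Let $1\le r<m$ and $0<\varepsilon\le1/4$. There is an online algorithm with $O(m^3r^2\log(m/\varepsilon))$ bits and $m^2(r/\varepsilon)^{O(r^2)}$ samples that returns, for every $\mathrm P$ and with probability at least $1-\varepsilon$, a matrix $W\in\mathbb R_+^{m\times(r+1)}$ with $f(W)\le f_r^*+\varepsilon$.

*Proof:* In an optimal rank-$r$ factorization, some coordinate $i$ carries at least a fraction $1/m$ of the expected squared error. Set row $i$ of the bases to zero and append the basis vector $e_i$, with coefficient $v_i$. This removes the error in coordinate $i$ and changes no other coordinate. Hence $f_{r+1}^*\le(1-1/m)f_r^*$. Now apply Theorem 1 with rank $r+1$ and $\gamma=1/m$. ■

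For fixed $r\ge2$, $m=\lceil\log^2(1/\varepsilon)\rceil$ and polynomially many samples, one basis vector thus lowers the memory from at least $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ bits to $O(\log^7(1/\varepsilon))$ bits. The running time of this algorithm is exponential in $m^2$.

### C. NMF Without a Buffer

*Theorem 5:* Under the assumptions of Theorem 1, guarantee (8) can be achieved with probability at least $1-\varepsilon$ using $O(mr\log(m/(\gamma\varepsilon)))$ bits and $(r/\varepsilon)^{O(r^3/\gamma^2)}$ samples.

*Proof:* In Statement 3, give each of the first $L$ selected samples an independent uniform coefficient $h_j\in\mathcal H$. Store only the $m\times r$ matrix

$$A=\frac1n\sum_j\frac{v_j^\perp(C_2h_j)^\top}{\pi(v_j)}.$$

By (5), objective (7) with these coefficients fixed equals $-2\langle A,Q\rangle+2\|X(Q)_-\|_F$ plus a constant. Minimize this function in Statement 4.

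The objective with fixed coefficients is an upper bound on $\widehat J$. With probability at least $|\mathcal H|^{-L}$, the coefficients are optimal at a minimizer of $\widehat J$, and the two minima coincide. Rounding each term of $A$ to multiples of $\varepsilon/(Lmr)$ changes the objective by at most $2\varepsilon$. In that case, $\widehat Q$ minimizes $\widehat J$ to within $5\varepsilon$.

The proof of Theorem 1 now applies with $p|\mathcal H|^{-L}$ in place of $p$ and $25$ in place of $21$. Each round has length polynomial in $r/(\gamma\varepsilon)$. Rounds are repeated until the stream ends, so no round counter is stored. ■

Some exponential dependence on $1/\gamma$ is necessary here. For fixed $r\ge2$, $\varepsilon=\gamma$ and $m=\lceil1/\gamma\rceil$, Theorem 3 shows that this amount of memory forces $\log T\ge\gamma^{-\Omega(1)}$.

## IV. Related Works

This section reviews the closest earlier results and identifies the ideas taken from them.

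### A. Online NMF

Guan *et al.* [3] update the bases by robust stochastic approximation over stored samples and study almost sure convergence of the cost. Mairal *et al.* [4] store sufficient statistics and prove convergence to stationary points. Zhao and Tan [5] treat outliers, and Lyu *et al.* [6] treat Markovian data. These results do not compare the output with $f_r^*$, so our lower bound does not contradict them. Theorem 3 does apply to any finite-precision, one-pass implementation of these methods, including OR-NMF with any rule for replacing buffered samples.

### B. Batch NMF

Generalization bounds were obtained in [2], [12], [13]. Writing the bases as an isometry times a small matrix, and discretizing only the small matrix, is an idea of Maurer and Pontil [2]. We apply it to the component outside a learned subspace, which makes the estimation error scale with $f_r^*+\varepsilon$.

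Arora *et al.* [14] gave an approximation algorithm for fixed rank whose error is not a constant multiple of the optimum. NMF is NP-hard [15], and Vandaele [16] proved strong NP-hardness at rank two by combining a dominant rank-one component with a perturbation argument. Our hard distribution also has a dominant component. It must in addition have exponentially many exactly tied optima, and the resulting bound needs no complexity assumption.

### C. Sketches and Coresets

Statement 1 is the sketch of Clarkson and Woodruff [7]. Sampling by squared residuals is due to Deshpande *et al.* [17]. Feldman and Langberg [18] build coresets by sampling the difference between the costs of a point and of its projection, and Step 3 of Theorem 1 exploits the same cancellation. Their approach also needs a summary of the projected points. RB-NMF avoids that summary by fixing the shape and testing on fresh samples. Chaudhry and Rebrova [19] learn NMF from compressed measurements of a given matrix.

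### D. Memory–Sample Lower Bounds

Raz [20] proved that parity learning requires quadratic memory or exponentially many samples. Garg *et al.* [21] obtained $\Omega(d^2/\beta)$ bits under noise and conjectured $\Omega(d^2/\beta^2)$, which was proved in [10], [11]. We use that result as a black box. Converting noisy parity into agnostic learning through the parity correlation of a threshold function goes back to Kalai *et al.* [22]. In our construction, the threshold comes from the nonnegativity of the coefficients. Memory bounds for other natural learning problems include [23], for worst-case streams, and [24], whose bounds weaken in proportion to the stream length.

## V. Conclusion

This paper studied the memory that one-pass NMF needs to approach the global optimum of the expected cost from bounded i.i.d. samples. For every fixed rank of at least two and polynomially many samples, the shortest buffer that achieves relative error $\gamma$ in all dimensions has length $\gamma^{-2}$, up to logarithmic factors. One additional basis vector makes the memory polynomial in $m$ and logarithmic in the accuracy.

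The results are theoretical, and RB-NMF is not practical in its present form because of its search over shapes and coefficients. For large $m$, the upper and lower bounds on the number of bits differ by a factor of about $m$. Their exact joint dependence on $m$, $r$ and $\gamma$ is not determined here.
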